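\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{latexsym}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}


\begin{document}

\title{Attainable boundary observations in shape optimization: a Minkowski problem for the gradient of the state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which hypersurfaces can be traced by the gradient of the torsion function along the boundary of a convex domain. After some preliminaries, Section 3 bounds the curvatures of the domain from above and below in terms of this observation alone. In Section 4 we prove, in any dimension, that every smooth star-shaped target is attained once its radial function is multiplied by a suitable factor $e^{a\cdot n}$. Centrally symmetric targets need no correction. Section 5 shows that in the plane the vector $a$ is unique and the domain is unique up to translation. Examples close the paper.

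\vspace{2mm}
\textbf{MSC 2020:} 49Q10; 35N25; 52A20
\end{abstract}

\section{Introduction}

The reconstruction of a convex body from data given as functions of its normal goes back to Christoffel and Minkowski, see Schneider \cite{Sch}. A question of this kind also arises in optimal design. Consider the problem with boundary observation
\begin{eqnarray}
&&\min_{\Omega}\int_{\partial\Omega} j(\nabla y_\Omega)\,d\sigma, \label{1.1}\\
&&\Delta y_\Omega=2d\ \hbox{ in }\Omega\subset\R^d,\qquad y_\Omega=0\ \hbox{ on }\partial\Omega. \label{1.2}
\end{eqnarray}
Murea and Tiba \cite{MT} treat such problems for $d=2$. They write $\Omega=\{g<0\}$ and read $\nabla y_\Omega$ along a periodic orbit of the Hamiltonian system generated by $g$. Their numerical tests use (\ref{1.2}) and track the value $\partial y_\Omega/\partial n=1$, which is attained by a disk.

Multiplying $g$ by a positive function changes the speed on the orbit and leaves $\Omega$ unchanged. For a convex domain, what remains of the observed signal is therefore its range
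$$
\Gamma(\Omega)=\nabla y_\Omega(\partial\Omega).
$$
\emph{Which sets arise in this way?} Equivalently, for which $j\ge0$ can the cost (\ref{1.1}) vanish? Since $\nabla y_\Omega$ points along the outer normal $n$, the natural targets are the star-shaped hypersurfaces $\Gamma_b=\{e^{b(\nu)}\nu;\ \nu\in\Sp\}$. One has to solve (\ref{1.2}) together with
\begin{equation}\label{1.3}
|\nabla y_\Omega|=e^{b(n)}\quad\hbox{on }\partial\Omega .
\end{equation}

For constant $b$, the solutions are balls, Serrin \cite{Se}, Weinberger \cite{We}. In the anisotropic versions of that theorem, Cianchi and Salani \cite{CS}, Figalli and Zhang \cite{FZ}, the operator is matched to the boundary condition and the solution is an explicit Wulff shape. No explicit solution is available here in general. Data depending on the position are studied by Bianchini, Henrot and Salani \cite{BHS}. Bianchini \cite{Bi} considers a condition like (\ref{1.3}) for the Bernoulli problem inside a given convex set. The Minkowski problems of Jerison \cite{Je}, Colesanti and Fimiani \cite{CF} and Bartolucci et al.\ \cite{BCDT} prescribe a measure on the sphere of normals. Its density contains the reciprocal of the Gauss curvature, and the solution is found by minimization. Condition (\ref{1.3}) contains no curvature. The closest work is Mira \cite{Mi}, which classifies the simply connected planar solutions of problems of this type when a suitable family of solutions is known in advance.

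Our main result is an existence theorem (Proposition \ref{p4.1}). For every $d\ge2$ and every smooth $b$, there are $a\in\R^d$ and a smooth strictly convex domain with
$$
|\nabla y_\Omega|=e^{b(n)+a\cdot n}\quad\hbox{on }\partial\Omega .
$$
If $b$ is even, one may take $a=0$. In general the correction cannot be omitted. We assume neither that $b$ is small nor that $\Gamma_b$ is convex. In the plane, $a$ is unique, and $\Gamma_b$ is the observation of a strictly convex domain exactly when $a=0$ (Corollary \ref{c5.1}).

The use of degree theory under a symmetry group and the exponential correction are borrowed from prescribed curvature problems, Guan and Guan \cite{GG}, Sheng, Trudinger and Wang \cite{STW}. The main new ingredient is a lower bound for the curvatures of $\partial\Omega$ that needs no information on its diameter.

Section 2 fixes the notation. The estimates are proved in Section 3 and existence in Section 4. Section 5 treats the planar case and Section 6 contains examples.

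\section{Preliminaries and problem formulation}

Domains are bounded, connected and of class $\mathcal{C}^\infty$, unless stated otherwise, and $b\in\mathcal{C}^\infty(\Sp)$. We write
$$
y=y_\Omega,\qquad p=\nabla y,\qquad A=D^2y,\qquad q=\partial y/\partial n .
$$
Then $y<0$ in $\Omega$, $q>0$, and the entries of $p$ and $A$ are harmonic. Matrices carry the Hilbert--Schmidt norm.

Let $\kappa=dn$ be the Weingarten map of $\partial\Omega$. We denote by $\K$ the family of convex domains with $\kappa$ positive definite, and call them strictly convex. For $\Omega\in\K$ the Gauss map is a diffeomorphism. Hence $q=e^{b_\Omega(n)}$ for a unique smooth function $b_\Omega$, and our problem is to describe the range of $\Omega\mapsto b_\Omega$.

Put $L(\xi)=\log|\xi|-b(\xi/|\xi|)$, so that $\xi\cdot\nabla L(\xi)=1$. Condition (\ref{1.3}) means that $L(p)=0$ on $\partial\Omega$. Let $\nabla b$ be the spherical gradient, evaluated at $n$. Differentiating $p=e^{b(n)}n$ along a tangent vector $e$, and using $\tr A=2d$, we get
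\begin{equation}\label{2.1}
Ae=q\,\kappa e+q\,(\kappa e\cdot\nabla b)\,n,\qquad An\cdot n=2d-q\tr\kappa .
\end{equation}
Since $\nabla L(p)=(n-\nabla b)/q$ on $\partial\Omega$, it follows that
\begin{equation}\label{2.2}
\frac{\partial}{\partial n}L(p)=\nabla L(p)\cdot An=\frac{2d}{q}-\tr\kappa-\kappa\nabla b\cdot\nabla b .
\end{equation}

\begin{proposition}(Makar-Limanov \cite{ML}, Kennington \cite{Ke}, Korevaar and Lewis \cite{KL})\label{p2.1}
If $\Omega\in\K$, the Hessian of $-\sqrt{-y}$ is positive definite in $\Omega$. Equivalently,
$$
W=A-\frac{p\otimes p}{2y}>0\quad\hbox{in }\Omega .
$$
\end{proposition}

The matrix $W$ is singular at the boundary, so we shall work with
$$
M=\begin{pmatrix}A&p\\ p^T&2y\end{pmatrix}.
$$
For $\Omega\in\K$, it is smooth and invertible on $\overline\Omega$. Indeed, $\det M=2y\det W$ in $\Omega$ and $\det M=-q^2\det(q\kappa)$ on $\partial\Omega$.

We also use the function $P=|p|^2-4y>0$ of Weinberger \cite{We}. With $B=A-2I$, we have $\nabla P=2Bp$ and $\Delta P=2|B|^2$. As $\tr B=0$, we have $|Bp|^2\le\frac{d-1}{d}|B|^2P$. Therefore
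\begin{equation}\label{2.3}
\nabla\sqrt P=\frac{Bp}{\sqrt P},\qquad
\Delta\sqrt P=\frac{|B|^2}{\sqrt P}-\frac{|Bp|^2}{P^{3/2}}\ge\frac{|B|^2}{d\sqrt P}.
\end{equation}

\section{A priori estimates}

We begin with the correction vector.

\begin{proposition}\label{p3.1}
If $\Omega\in\K$ and $b_\Omega(\nu)=b(\nu)+a\cdot\nu$, then
$$
|a|\le 2\max|b|+\log\frac{d(d+1)}2 .
$$
\end{proposition}

\noindent\textbf{Proof.}
Let $r$ be the inradius and $w$ the minimal width of $\Omega$. It is classical that $w\le(d+1)r$. A largest inscribed ball touches $\partial\Omega$ at a point where $a\cdot n\le0$, since otherwise it could be moved in the direction $-a$ and enlarged. Comparison with the state of this ball gives $q\ge2r$ at that point. Thus $2r\le e^{\max|b|}$.

Comparison with the state of a slab gives $y\ge-dw^2/4$. Let $s$ be the distance to the tangent hyperplane at a given boundary point. By the maximum principle, $y\ge d\,s(s-w)$ in $\Omega\cap\{s<w/2\}$. Hence $q\le dw$ everywhere on $\partial\Omega$. At a point where $a\cdot n=|a|$ we obtain $e^{|a|-\max|b|}\le d(d+1)r$, and the result follows.\quad$\Box$

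\medskip

In the next two propositions, $\Omega\in\K$ satisfies (\ref{1.3}). The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $d$ and on a bound for $\|b\|_{\mathcal{C}^2}$.

\begin{proposition}\label{p3.2}
We have $\tr\kappa\le C$ on $\partial\Omega$. Moreover, $|A|\le C$ and $c\le P\le C$ in $\overline\Omega$.
\end{proposition}

\noindent\textbf{Proof.}
The function $P$ is subharmonic and equals $q^2$ on $\partial\Omega$. So $P$, $|p|$ and $|y|$ are at most $C$.

At a point of $\Omega$ where $p\ne0$, set $\nu=p/|p|$ and $l=|p|\nabla L(p)$. Then $l\cdot\nu=1$ and $|l|\le C$. The map $\Pi v=v-(v\cdot\nu)l$ takes values in $p^\perp$, so $A'=\Pi^TA\Pi$ is nonnegative by Proposition \ref{p2.1}. Also $|A-A'|\le C|Al|$. Hence $|A'|\le\tr A'\le2d+C|Al|$, and
\begin{equation}\label{3.1}
|A|\le C(1+|Al|).
\end{equation}

For $N\ge3$, the function $G=e^{NL}$, with $G(0)=0$, is in $\mathcal{C}^2(\R^d)$. Since $p$ is harmonic and $|D^2L(\xi)|\le C|\xi|^{-2}$, (\ref{3.1}) gives
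$$
\Delta[G(p)]=\tr\big(D^2G(p)A^2\big)\ge\frac{G(p)}{|p|^2}\Big(N^2|Al|^2-CN(1+|Al|^2)\Big).
$$
Fix $N\ge C$. As $G(p)/|p|^2$ is bounded, we get $\Delta[G(p)]\ge-2dC_1$ for a constant $C_1>0$ of the same type as $C$. This also holds where $p=0$, because $D^2G(0)=0$.

Thus $G(p)+C_1y$ is subharmonic and equals $1$ on $\partial\Omega$. Its normal derivative is nonnegative, and (\ref{2.2}) yields
$$
\tr\kappa\le \frac{2d}{q}+\frac{C_1q}{N}\le C .
$$
By (\ref{2.1}), $|A|\le C$ on $\partial\Omega$, and then in $\Omega$ by harmonicity. Finally, at distance $\delta$ from $\partial\Omega$ we have $-y\ge\delta^2$ and $|p|\ge\min q-C\delta$. So $P\ge c$.\quad$\Box$

\begin{proposition}\label{p3.3}
All principal curvatures of $\partial\Omega$ are at least $c$.
\end{proposition}

\noindent\textbf{Proof.}
For $x\in\overline\Omega$, define
$$
\mu(x)=\min\{Mz\cdot z;\ z=(e,t)\in\R^d\times\R,\ |e|=1,\ p\cdot e+2ty=0\}.
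$$
In $\Omega$ the constraint determines $t$ and $Mz\cdot z=We\cdot e$. Thus $\mu$ is the least eigenvalue of $W$, and a minimizer satisfies
\begin{equation}\label{3.2}
Ae+tp=\mu e,\qquad p\cdot e+2ty=0 .
\end{equation}
On $\partial\Omega$, the vector $e$ is tangent, $t$ is arbitrary and $\mu$ is the least eigenvalue of $q\kappa$. There we choose $t=-\mu(e\cdot\nabla b)/q$. By (\ref{2.1}), relation (\ref{3.2}) holds again, and
\begin{equation}\label{3.3}
|t|+|Ae|\le C\mu\quad\hbox{on }\partial\Omega .
\end{equation}
Testing with $e\perp p$, $t=0$ shows that $0<\mu\le C$. From (\ref{3.2}) we also get
\begin{equation}\label{3.4}
Be\cdot p=\mu\,p\cdot e-tP ,
\end{equation}
so $|t|\le C$. The triples $(x,e,t)$ may therefore be restricted to a compact set. Consequently
$$
\gamma=\min_{\overline\Omega}\ \mu/\sqrt P
$$
is attained and positive. We place the origin at a minimum point. From now on $\mu,e,t$ denote the values in (\ref{3.2}) at that point. It suffices to prove $\mu\ge c$. Indeed, then $\gamma\ge c$, and $\kappa\ge\gamma I$ because $\sqrt P=q$ on $\partial\Omega$. We may assume $\mu\le1$.

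We extend $(e,t)$ to a field that satisfies the constraint. Put
$$
v(x)=e-tx,\qquad \varphi=p\cdot v+2ty,\qquad \chi=v\cdot\nabla\varphi+t\varphi .
$$
We have $\nabla\varphi=Av+tp$ and $D^2\varphi=\sum_k v_k\partial_kA$. Hence $\varphi$ is harmonic, and so is $\chi$. Moreover $M(v,t)=(\nabla\varphi,\varphi)$. At the origin,
$$
\varphi=0,\qquad \nabla\varphi=\mu e,\qquad \nabla\chi=D^2\varphi\,e=\nabla y_{ee}.
$$
Let $\eta=-\varphi/P$ and $z=(v+\eta p,\ t-2\eta)$. Then
$$
p\cdot(v+\eta p)+2(t-2\eta)y=\varphi+\eta P=0.
$$
By the definition of $\gamma$, the function
$$
F=Mz\cdot z-\gamma\sqrt P\,\Theta,\qquad \Theta=|v+\eta p|^2,
$$
is nonnegative in $\overline\Omega$ near the origin, and $F(0)=0$. Expanding, with $\zeta=(p,-2)$,
$$
Mz\cdot z=\chi+2\eta\,(p\cdot\nabla\varphi-2\varphi)+\eta^2M\zeta\cdot\zeta .
$$
All the following relations are taken at the origin. There $\eta=0$, $\nabla\eta=-\mu e/P$ and $\Delta\eta=-2\nabla\varphi\cdot\nabla(1/P)=O(\mu)$. By Proposition \ref{p3.2},
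\begin{align}
\nabla(Mz\cdot z)&=\nabla\chi+O(\mu^2), &
\Delta(Mz\cdot z)&=-\frac{4\mu}{P}\,p\cdot\nabla\chi+O(\mu^2),\label{3.5}\\
\nabla\Theta&=-2te+O(\mu), & \Delta\Theta&=2dt^2+O(\mu).\label{3.6}
\end{align}
Third derivatives of $y$ enter these formulas only through $D^2\varphi\,e=\nabla\chi$. Note also that $\Theta=1$ and $\gamma=\mu/\sqrt P$.

Suppose first that $0\in\Omega$. Then $\nabla F=0$, so $\nabla\chi=O(\mu)$ and $\Delta(Mz\cdot z)=O(\mu^2)$. By (\ref{2.3}) and (\ref{3.4}), $e\cdot\nabla\sqrt P=-t\sqrt P+O(\mu)$. Hence
$$
0\le\Delta F=-\gamma\Big(\Delta\sqrt P+(4+2d)\,t^2\sqrt P\Big)+O(\mu^2).
$$
Since $Ae\cdot e\le We\cdot e=\mu\le1$, we have $|B|\ge1$. Now (\ref{2.3}) gives $\mu/(dP)\le C\mu^2$, that is, $\mu\ge c$.

Suppose next that $0\in\partial\Omega$. The vector $\ell=\nabla L(p)$ points outward, so $\ell\cdot\nabla F\le0$. The geodesic of $\partial\Omega$ with velocity $e$ has acceleration $-(\mu/q)n$. We differentiate $L(p)=0$ twice along it and use (\ref{3.3}):
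$$
\ell\cdot\nabla y_{ee}=\frac\mu q\,\ell\cdot An-D^2L(p)Ae\cdot Ae=\frac\mu q\,\ell\cdot An+O(\mu^2).
$$
By (\ref{2.3}) and $\ell\cdot p=1$,
$$
\gamma\,\ell\cdot\nabla\sqrt P=\frac\mu q\,\ell\cdot An-\frac{2\mu}{q^2}.
$$
Finally, $\nabla\Theta=O(\mu)$ by (\ref{3.3}) and (\ref{3.6}). Together with (\ref{3.5}), these relations give
$$
0\ge\ell\cdot\nabla F=\frac{2\mu}{q^2}+O(\mu^2),
$$
and again $\mu\ge c$.\quad$\Box$

\begin{remark}
Minimum principles that quantify Proposition \ref{p2.1} are known, \cite{ML}, Ma, Shi and Ye \cite{MSY}. They use the curvature of $\partial\Omega$ as an input. Here the oblique condition $L(p)=0$ closes the estimate at the boundary. This rules out long domains close to slabs or cylinders.
\end{remark}

\begin{corollary}\label{c3.1}
A convex domain of class $\mathcal{C}^{2,\alpha}$ with $\kappa>0$ that satisfies (\ref{1.3}) belongs to $\K$. It contains a ball of radius $c$ and lies in a ball of radius $C$. For every $k$, its boundary is bounded in $\mathcal{C}^k$ in terms of $d$, $k$ and finitely many derivatives of $b$.
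\end{corollary}

\noindent\textbf{Proof.}
We use the hodograph transform of Kinderlehrer and Nirenberg \cite{KN}. Near a boundary point with $n=e_d$, take $(x_1,\dots,x_{d-1},y)$ as coordinates and $\psi=x_d$ as unknown. Then $p=(-\nabla'\psi,1)/\psi_d$. In a half-ball, $\psi$ solves a uniformly elliptic equation $a_{ij}(\nabla\psi)\psi_{ij}=-2d\,\psi_d$ with smooth $a_{ij}$. On the flat face it satisfies the oblique condition $\psi_d=\exp L(-\nabla'\psi,1)$.

Tangential difference quotients of $\psi$ solve linear oblique problems. Their leading and boundary coefficients are Lipschitz and the other coefficients are bounded, in terms of $\|\psi\|_{\mathcal{C}^2}$. The $W^{2,r}$ estimates of \cite{ADN}, with $r>d$, give a H\"older bound for $\nabla\nabla'\psi$. The equation then gives one for $\psi_{dd}$. Iterated Schauder estimates bound all higher derivatives, so the domain is smooth.

By Proposition \ref{p3.2}, the size of the half-ball, the ellipticity and $\|\psi\|_{\mathcal{C}^2}$ are controlled. Hence the bounds are uniform. The two balls are given by the curvature bounds and Blaschke's rolling theorem \cite{Sch}.\quad$\Box$

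\section{Existence}

\begin{proposition}\label{p4.1}
Let $d\ge2$ and $b\in\mathcal{C}^\infty(\Sp)$. There are $\Omega\in\K$ and $a\in\R^d$ such that
\begin{equation}\label{4.1}
|\nabla y_\Omega|=e^{b(n)+a\cdot n}\quad\hbox{on }\partial\Omega .
\end{equation}
If $b$ is invariant under a group $\mathcal{G}\subset O(d)$, then $\Omega$ and $a$ can be chosen $\mathcal{G}$-invariant. In particular, one may take $a=0$ if $\mathcal{G}$ fixes no nonzero vector.
\end{proposition}

\noindent\textbf{Proof.}
The group may be trivial. Fix $\alpha\in(0,1)$. Let $X$ and $Y$ be the spaces of $\mathcal{G}$-invariant elements of $\mathcal{C}^{2,\alpha}(\Sp)\times\R^d$ and $\mathcal{C}^{1,\alpha}(\Sp)\times\R^d$. Put $\Omega_\rho=\{r\omega;\ \omega\in\Sp,\ 0\le r<e^{\rho(\omega)}\}$. Let $U\subset X$ be the open set of pairs $(\rho,a)$ for which $\partial\Omega_\rho$ has $\kappa>0$. Define $\Phi:U\times[0,1]\to Y$ by
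$$
\Phi(\rho,a,s)=\Big(\log|\xi|-s\,b\Big(\frac{\xi}{|\xi|}\Big)-a\cdot\frac{\xi}{|\xi|},\ \int_{\Omega_\rho}x\,dx\Big),
$$
where $\xi(\omega)=\nabla y_{\Omega_\rho}(e^{\rho(\omega)}\omega)$. This map is smooth, as one sees by transporting (\ref{1.2}) to a fixed domain and using Schauder theory. We have to find a zero with $s=1$.

The set $Z=\Phi^{-1}(0)$ is compact. Indeed, its domains belong to $\K$ by Corollary \ref{c3.1}, and Proposition \ref{p3.1} bounds $a$. The estimates of Section 3 then apply uniformly to the data $sb(\nu)+a\cdot\nu$. Since the centroid is at the origin, $\partial\Omega_\rho$ lies between two fixed spheres centered there. So $\rho$ is bounded in every $\mathcal{C}^k$. Limits remain in $U$ by Proposition \ref{p3.3}.

At a point of $Z$, the derivative of the first component in the direction $\dot\rho$ is
\begin{equation}\label{4.2}
\ell\cdot\nabla\dot y+(\ell\cdot Ax)\,\dot\rho,\qquad
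\Delta\dot y=0\hbox{ in }\Omega_\rho,\quad \dot y=-(x\cdot p)\,\dot\rho\hbox{ on }\partial\Omega_\rho .
\end{equation}
Here $\ell=\nabla L(p)$, with $L$ built from $sb(\nu)+a\cdot\nu$. The coefficients are smooth, $x\cdot p>0$ and $\ell\cdot n>0$. The operator $\dot y\mapsto\ell\cdot\nabla\dot y+\dot y$ is an isomorphism from the harmonic functions in $\mathcal{C}^{2,\alpha}(\overline\Omega_\rho)$ onto $\mathcal{C}^{1,\alpha}(\partial\Omega_\rho)$, \cite[Theorem 6.31]{GT}. It commutes with $\mathcal{G}$, and the remaining terms are compact. Thus $D_{(\rho,a)}\Phi:X\to Y$ is Fredholm of index zero on $Z$, and hence near $Z$.

Consider a zero with $s=0$, so that $q=e^{a\cdot n}$. In any domain,
\begin{equation}\label{4.3}
\int_{\partial\Omega}n\,d\sigma=0,\qquad
\int_{\partial\Omega}q^2n\,d\sigma=\int_\Omega\operatorname{div}\big(2p\otimes p-|p|^2I\big)dx=4d\int_\Omega\nabla y\,dx=0 .
\end{equation}
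Therefore $\int_{\partial\Omega}(e^{2a\cdot n}-1)(a\cdot n)\,d\sigma=0$, which forces $a=0$. By Serrin's theorem \cite{Se}, the domain is the ball of radius $1/2$ centered at the origin. At this ball, (\ref{4.2}) multiplies the spherical harmonics of degree $k$ by $1-k$. An element $(\dot\rho,\dot a)$ of the kernel of $D_{(\rho,a)}\Phi$ thus has $\dot a=0$ and $\dot\rho$ of degree one. The second component of $\Phi$ then gives $\dot\rho=0$. So there is exactly one zero with $s=0$, and it is nondegenerate.

Assume that $Z$ does not meet $\{s=1\}$. Fredholm maps are locally proper. Hence $Z$ has a neighbourhood $V$ in $U\times[0,1]$ such that $\overline V$ avoids $\{s=1\}$ and $\Phi$ is proper and Fredholm of index one on $\overline V$. We take $V$ covered by finitely many of the charts used in the Sard--Smale theorem \cite{Sm}. That theorem gives regular values $\vartheta$ of $\Phi|_V$ arbitrarily close to $0$.

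For small $\vartheta$, properness shows that $\Phi^{-1}(\vartheta)$ avoids $\overline V\setminus V$. By properness and the inverse function theorem, it meets $V\cap\{s=0\}$ in exactly one point, transversally. Then $\Phi^{-1}(\vartheta)\cap V$ is a compact one-dimensional manifold with a single boundary point. This is impossible.\quad$\Box$

\medskip

Taking $\mathcal{G}=\{\pm I\}$, we obtain the following consequence.

\begin{corollary}\label{c4.1}
Let $j\ge0$ be continuous and vanish on $\Gamma_b$, with $b$ smooth and even. Then the minimum in (\ref{1.1}) is zero. It is attained by a centrally symmetric domain in $\K$, whose diameter is bounded in terms of $d$ and $\|b\|_{\mathcal{C}^2}$.
\end{corollary}

\begin{remark}
Let $d=2$, and suppose that a translate of this domain satisfies the geometric constraints of \cite{MT}. The control constructed in the proof of \cite[Proposition 3.1]{MT} makes the penalization term vanish. So the same domain also solves the penalized problem of \cite{MT}, for every $\epsilon>0$.
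\end{remark}

\section{The planar case}

We identify $\R^2$ with $\mathbb{C}$, put $\tau=in$ and denote the arclength by $s$. Matching $y$ at each point with a member of a family of solutions, and comparing the Hessians, is the method of G\'alvez and Mira \cite{GM}, Mira \cite{Mi}. We apply it to two \emph{different} observations and obtain a four-vertex theorem for their quotient.

\begin{proposition}\label{p5.1}
Let $\Omega_0\in\K$, let $\Omega\subset\R^2$ be simply connected, and put $\lambda=q\,e^{-b_{\Omega_0}(n)}$ on $\partial\Omega$. Either $d\lambda/ds$ changes sign at least four times, or $\lambda$ is constant and $\Omega$ is a translate of $\lambda\Omega_0$.
\end{proposition}

\noindent\textbf{Proof.}
The subscript $0$ refers to $\Omega_0$. Consider the map
$$
(w,\lambda)\mapsto\big(\lambda p_0(w),\lambda^2y_0(w)\big)
$$
from $\overline\Omega_0\times(0,\infty)$ to $(\R^2\times(-\infty,0])\setminus\{0\}$. Its differential is invertible because $M_0$ is. It sends interior to interior and boundary to boundary. It is proper, since $(p_0,y_0)$ never vanishes. It is therefore a covering of a simply connected set, hence a diffeomorphism.

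So there are smooth functions $w$, $\lambda$ on $\overline\Omega$ with
$$
p=\lambda p_0(w),\qquad y=\lambda^2y_0(w).
$$
For $x\in\partial\Omega$, $w(x)$ is the point of $\partial\Omega_0$ with the same normal, and $\lambda$ is the function in the statement. Let $T=A-A_0(w)$, a traceless matrix, and $\omega(v)=\lambda\,\partial_vw-v$. Differentiation in a direction $v$ gives
\begin{equation}\label{5.1}
M_0(w)\,\big(\omega(v),\partial_v\lambda\big)=(Tv,0).
\end{equation}
Put $S=(T_{11}-iT_{12})/2=y_{zz}-(y_0)_{zz}(w)$. The functions $y_{zz}$ and $(y_0)_{zz}$ are holomorphic, and $2\lambda w_{\bar z}=\omega(e_1)+i\omega(e_2)$. By (\ref{5.1}), $S_{\bar z}$ is a bounded multiple of $S$.

On $\partial\Omega$, take $v=\tau$. The last row of (\ref{5.1}) shows that $\omega(\tau)$ is parallel to $\tau$. The vector $\ell=\nabla L_0(p_0(w))$ satisfies $\ell\cdot A_0(w)\tau=0$ and $\ell\cdot p_0(w)=1$. The first rows then give
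\begin{equation}\label{5.2}
\frac{d\lambda}{ds}=\ell\cdot T\tau=2\operatorname{Re}(S\,\ell\,\tau),
\end{equation}
where the last product is complex. Since $\ell\cdot n>0$, the factor $\ell\tau$ has winding number $2$.

We transport these functions to the unit disk, with variable $\zeta$, by a Riemann map. There $S_{\bar\zeta}=\beta S$ with $\beta$ bounded. The Cauchy transform $u$ of $\beta$ is H\"older continuous, and $e^{-u}S$ is holomorphic. On the circle, $\zeta^{-2}e^u\ell\tau$ has a single-valued H\"older continuous argument. By Privalov's theorem, this argument equals $\operatorname{Im}h$ for some $h$ holomorphic in the disk and continuous on its closure. By (\ref{5.2}), $d\lambda/ds$ has the sign of $\operatorname{Re}H$, where
$$
H=\zeta^2e^{h-u}S
$$
is holomorphic and vanishes to second order at $0$.

Thus $\operatorname{Re}H$ is orthogonal on the circle to all trigonometric polynomials of degree at most one. If it has fewer than four sign changes, its product with some nonzero such polynomial is nonnegative. Then $\operatorname{Re}H=0$, so $H=0$ and $S=0$. By (\ref{5.1}), $\lambda$ is constant and $w(x)=(x-x_0)/\lambda$. This map sends $\Omega$ into $\Omega_0$ and $\partial\Omega$ into $\partial\Omega_0$. Hence $\Omega=x_0+\lambda\Omega_0$.\quad$\Box$

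\begin{corollary}\label{c5.1}
Let $d=2$. In Proposition \ref{p4.1}, the vector $a=a(b)$ is unique and $\Omega$ is unique up to translation. Hence $\Omega\mapsto b_\Omega$ induces a bijection
$$
\K/\hbox{translations}\ \longrightarrow\ \mathcal{C}^\infty(\mathbb{S}^1)/\operatorname{span}\{\cos\theta,\sin\theta\}.
$$
The curve $\Gamma_b$ is the observation of a domain in $\K$ if and only if $a(b)=0$. In that case, every simply connected solution of (\ref{1.3}) is a translate of this domain.
\end{corollary}

\noindent\textbf{Proof.}
Let $(\Omega,a)$ and $(\Omega_0,a_0)$ solve (\ref{4.1}), with both domains in $\K$. Then $\lambda=e^{(a-a_0)\cdot n}$. Its derivative $\lambda\kappa\,(a-a_0)\cdot\tau$ changes sign at most twice. By Proposition \ref{p5.1}, $\lambda$ is constant. So $a=a_0$, $\lambda=1$, and the domains are translates. The last assertion is Proposition \ref{p5.1} with $\lambda\equiv1$.\quad$\Box$

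\begin{remark}
We do not prove uniqueness for $d\ge3$. In the plane, we do not decide whether (\ref{1.3}) can have multiply connected solutions, or nonconvex simply connected solutions when $a(b)\ne0$.
\end{remark}

\section{Examples}

\textbf{Example 1.}

a) For $b=0$ we recover the disk of radius $1/2$ from the tests in \cite{MT}. More generally, let $\alpha_i>0$ with $\sum\alpha_i=d$. The state $y=\sum\alpha_ix_i^2-1$ of an ellipsoid has the observation $\sum\xi_i^2/(4\alpha_i)=1$.

b) Let $\|\cdot\|$ be a norm that is smooth away from the origin, such as the $\ell^4$ norm, and let $j(\xi)=(\|\xi\|-1)^2$. By Corollary \ref{c4.1}, in every dimension there is a strictly convex domain with zero cost. In the plane, its translates are the only simply connected optimal domains.

\medskip

\textbf{Example 2.}

a) If $b(\nu)=a_0\cdot\nu$ with $a_0\ne0$, then (\ref{4.3}) shows that no domain satisfies (\ref{1.3}). So the correction in (\ref{4.1}) is needed in every dimension, even for targets arbitrarily close to a sphere.

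b) Let $d=2$ and suppose that $b'$ changes sign exactly twice. If $b=b_\Omega$ for some $\Omega\in\K$, Proposition \ref{p5.1} with $\Omega_0$ a disk gives a contradiction. Hence $a(b)\neq0$. For instance, a circle that surrounds the origin and is not centered there is not the observation of any strictly convex domain.

\end{document}
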